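# Weight Noise Gives Muon One Batch-Size Scaling Rule for All Noisy Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang, Wen and Malladi found that no batch-size scaling rule for Muon transfers across tasks, and that optimizer rankings change with batch size. They trace both effects to directions with different curvature-to-noise ratios. On quadratic losses with additive Gaussian gradient noise, we remove this obstacle by evaluating each gradient at randomly perturbed weights.

(1) With weight noise, Muon with momentum and weight decay has a square-root scaling rule that preserves the second moments of its final error up to $O(\log S/\sqrt S)$ after $S$ updates. The constant depends on the dimension, the scale of the target and the hyperparameters, but not on the Hessian, the noise covariance or the sample budget $T$.

(2) Consider $d\times n$ matrices, $n\ge2d$, whose curvature and noise split into well-conditioned blocks along an unknown basis of $\mathbb R^d$. Here momentum-free Muon with exact orthogonalization, step decay and weight noise is within a logarithmic factor of the best possible algorithm in every direction. This holds at every batch size up to $T/d$, and without weight noise up to a problem-dependent multiple of $\sqrt T$, in both cases up to logarithms.

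(3) Without weight noise some limit is necessary. On a $2\times4$ instance, under constant, halving or linearly decaying schedules, the same method loses a factor of order $\sqrt T$ at batch sizes above $CT^{7/8}$.

## 1 Introduction

A batch-size scaling rule is useful if it works without knowledge of the problem. Dang et al. (2026) test hundreds of rules for Muon (Jordan et al., 2024) and find that the winner changes with the task. They also find that tuned optimizers trade places as the batch grows.

Their explanation uses the noisy quadratic model (NQM) of Zhang et al. (2019). After reducing Muon to scalar SignSGD, they argue that directions with a low curvature-to-noise ratio (CNR) call for square-root scaling of the learning rate, while directions with a high CNR call for linear scaling. They leave open how an optimizer should use this variation. We first ask whether it is an unavoidable obstacle:

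> ***Q1:** Is there a scaling rule whose accuracy does not depend on the curvature or the gradient noise?*

For noisy quadratics there is one, after a one-line change to the optimizer. We evaluate each gradient at Gaussian perturbations of the weights. This adds gradient noise in proportion to curvature, so it caps the CNR in every direction without locating the sharp ones. The learning rate and weight decay then scale as $\sqrt B$, momentum stays fixed, and the weight noise scales as $1/\sqrt B$. The resulting guarantee is uniform over all Hessians and noise covariances of a given dimension (Theorem 3.1). It covers Nesterov momentum and Newton–Schulz orthogonalization.

A rule could preserve performance simply by making it poor at every batch size. The source paper also proves that the ranking of tuned SGD and tuned Newton's method can reverse. This leads to the harder question:

> ***Q2:** Can one optimizer, without retuning, compete with every other algorithm at both small and large batch sizes?*

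We answer this for wide matrix NQMs whose curvature and noise are block diagonal in an unknown basis, with well-conditioned blocks. The curvatures and noise levels of different blocks are arbitrary. Momentum-free Muon with step decay and weight noise attains the Bayes risk up to a logarithmic factor in each direction (Theorem 4.1). Up to logarithms, it needs only as many updates as there are learnable directions. The competitor may know the Hessian and the noise covariance, and may use any batch size.

The same proof applies without weight noise up to a batch size of about $\sqrt T/\sum_i\sqrt{\mathrm{CNR}_i}$. For isotropic blocks, the rule also preserves the error in each direction up to an explicit relative error (Theorem 4.3). These results concern the coupled matrix dynamics, and need no alignment between the initialization and the curvature.

The coupling matters at large batches. Scalar SignSGD with step decay needs no weight noise at all. In matrix Muon, a sharp direction can prevent a flat one from converging (Theorem 5.1).

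All results concern quadratic losses with additive Gaussian noise, where perturbing the weights does not bias the gradient. The perturbations can be large, and we make no claim about neural networks. Sections 4 and 5 also assume exact orthogonalization, no momentum and no weight decay.

## 2 Preliminaries

### 2.1 Noisy Quadratic Models

We fix a budget of $T$ examples, so batch size $B$ allows $S=T/B$ updates. Training starts at zero. Unless stated otherwise, matrix norms are spectral norms.

**Definition 1 (NQM).** Let $H\succeq0$ and $\Sigma\succ0$, and let $w^\star$ be a possibly random target. The loss and minibatch gradient are
$$L(w)=\tfrac12(w-w^\star)^\top H(w-w^\star),\qquad \widehat g_B(w)=H(w-w^\star)+B^{-1/2}\Sigma^{1/2}z,$$
where $z$ is a fresh standard Gaussian vector at each query. Matrix parameters are flattened into $w$.

**Definition 2 (Matrix NQM).** Let $W\in\mathbb R^{d\times n}$, and let $W^\star$ have independent $\mathcal N(0,1/n)$ entries. For an orthonormal basis $q_1,\dots,q_d$ of $\mathbb R^d$, the error in direction $i$ is $e_i=(W-W^\star)^\top q_i$. The loss and minibatch gradient are given by
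$$L(W)=\frac12\sum_i h_i\,e_i^\top A_ie_i,\qquad \widehat g_B(W)^\top q_i=h_iA_ie_i+\sqrt{\frac{c_i}{nB}}\,\Sigma_i^{1/2}z_i .$$
Here the $z_i$ are independent standard Gaussian vectors, $h_i,c_i>0$ are arbitrary, and $\chi^{-1}I\preceq A_i,\Sigma_i\preceq I$. We write
$$\mathrm{CNR}_i=h_i^2/c_i,\qquad \theta_i=\sqrt{T\cdot\mathrm{CNR}_i}.$$

Thus $\theta_i$ is the signal-to-noise ratio of direction $i$ over the whole budget. The variance of $W^\star$ fixes the unit in which learning rates are measured.

The case $d=n=1$ is one coordinate of the model of Dang et al. (2026). A Kronecker Hessian with proportional noise covariance is also covered. Then $\chi$ is the condition number of the $n\times n$ factor, and the conditioning of the $d\times d$ factor is unrestricted.

### 2.2 MuonW with Weight Noise

**Definition 3 (Optimizer).** Let $\psi$ be a bounded, odd, measurable map with $\psi(av)=\psi(v)$ for $a>0$. Fix momentum $\mu\in[0,1)$ and Nesterov weight $\omega\in[0,1]$. With $\bar g_{-1}=0$ and fresh standard Gaussians $z_t'$, the update is
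$$g_t=\widehat g_B(w_t+\rho z_t'),\qquad \bar g_t=\mu\bar g_{t-1}+(1-\mu)g_t,$$
$$w_{t+1}=(1-\eta\lambda)w_t-\eta\,\psi\big(\omega\bar g_t+(1-\omega)g_t\big).$$

The perturbation is used only to compute the gradient. Taking $\psi$ to be the polar factor $\operatorname{Orth}$, or a Frobenius-normalized Newton–Schulz map, gives MuonW. The entrywise sign gives SignSGD with momentum.

**Definition 4 (Scaling rule).** Divide training into $J$ phases of $N=T/(JB)$ updates, where $N$ is assumed to be an integer. In phase $j=0,\dots,J-1$, use
$$\eta=\alpha_j/\sqrt N,\qquad \rho=\beta_j\sqrt N,\qquad \lambda=\gamma_j/\sqrt N,$$
where $\alpha_j,\beta_j,\gamma_j\ge0$ do not depend on $B$. Multiplying the batch size by $\kappa$ therefore maps
$$(\eta,\lambda,\mu,\rho)\mapsto(\sqrt\kappa\,\eta,\ \sqrt\kappa\,\lambda,\ \mu,\ \rho/\sqrt\kappa).$$

## 3 One Scaling Rule Works on Every Noisy Quadratic

**Weight noise caps the CNR.** The perturbed gradient has covariance $\rho^2H^2+\Sigma/B$. In a scalar direction, squared curvature divided by this variance is
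$$\frac{h^2}{\rho^2h^2+c/B}\le\frac1{\rho^2}.$$
Flat, noisy directions are barely affected. Under Definition 4 both terms of the covariance scale as $1/B$, so its shape does not change with the batch size.

**Theorem 3.1.** *Run Definition 3 with the rule of Definition 4 on any NQM with $\mathbb E\|w^\star\|^4<\infty$. Suppose every $\beta_j$ is positive. There is a matrix $R$, independent of $B$, such that*
$$\big\|\mathbb E(w_S-w^\star)(w_S-w^\star)^\top-R\big\|\le C\,\frac{\log(2S)}{\sqrt S}.$$
*The constant $C$ depends only on the dimension, $\mathbb E\|w^\star\|^4$, $\sup\|\psi\|$, $\mu$, $J$ and $(\alpha_j,\beta_j,\gamma_j)$. It does not depend on $H$, $\Sigma$ or $T$.*

Appendix B gives the proof. The expected loss is therefore within $C\operatorname{tr}(H)\log(2S)/\sqrt S$ of the batch-independent value $\frac12\operatorname{tr}(HR)$. Two such optimizers can trade places only when their limiting losses are that close. Section 5 shows that the theorem is false for $\beta_j=0$.

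## 4 One Optimizer Is Nearly Best Across Batch Sizes

We now work in the matrix NQM. In this section and Appendices C and D, the constants $c,C,C_0,K_0$ depend only on $\chi$.

**Definition 5 (Step-decay Muon with cap $K$).** For $K\in(0,\infty]$, take $\psi=\operatorname{Orth}$, $\mu=0$, and
$$\alpha_j=2^{-j},\qquad \beta_j=2^{-j}/(K\sqrt n),\qquad \gamma_j=0.$$
The choice $K=\infty$ uses no weight noise.

The optimizer does not use $q_i$, $h_i$ or $c_i$. The number of updates it needs is governed by
$$D=1+\sum_{i=1}^d\min\{\theta_i^2,\theta_i,K\}.$$

**Theorem 4.1.** *Let $n\ge2d$, $K\in[K_0,\infty]$ and $S\ge C_0J^2D$. The final iterate of step-decay Muon satisfies, for every $i$,*
$$\mathbb E\|e_i\|^2\le C\big(\min\{1,J/\theta_i^2\}+4^{-J}\big).$$
*If $d=1$, the same bound holds with $K=\infty$ for every $n\ge1$, as soon as $S\ge C_0J^2$.*

Let $L_\star$ be the infimum of the expected loss over all batch sizes and all algorithms that use minibatch gradients from $T$ examples. These algorithms may know everything except $W^\star$. Let $d_{\rm eff}=\sum_i\min\{1,\theta_i^2\}\le d$ count the learnable directions.

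**Corollary 4.2.** *Every such algorithm has $\mathbb E\|e_i\|^2\ge1/(1+\chi\theta_i^2)$. Suppose $n\ge2d$ and $2^J\ge\max_i\theta_i$. Then step-decay Muon is within a factor $CJ$ of this bound in every direction, and $\mathbb EL\le CJL_\star$, in both of the following cases:*

1. *with weight noise, $K=K_0$, for all $B\le cT/\big(J^2(1+d_{\rm eff})\big)$;*
2. *without weight noise, for all $B\le cT/\big(J^2(1+\sqrt T\sum_i\sqrt{\mathrm{CNR}_i})\big)$.*

Choosing $J$ requires only an upper bound on the largest CNR, which enters through its logarithm. Within these ranges, retuning or changing the optimizer can gain at most a factor $CJ$. This includes changing to SOAP, Shampoo or Newton's method.

For isotropic blocks, the rule preserves each error to relative accuracy, however small that error is.

**Theorem 4.3.** *Let $\chi=1$, $n\ge2d$, $K\in[K_0,\infty]$, $S\ge C_0J^2D$ and $2^J\ge\max_i\theta_i$. There are numbers $R_i>0$, independent of $B$, such that the final iterate of step-decay Muon satisfies*
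$$\left|\frac{\mathbb E\|e_i\|^2}{R_i}-1\right|\le C\sqrt{\frac{nJD}{S}}\qquad\text{for every }i.$$

**The square-root rule outlasts the noise-dominated regime.** The movement ansatz of Dang et al. (2026), evaluated at initialization, leaves square-root scaling near $B=1/\max_i\mathrm{CNR}_i$. For a fixed problem, Theorem 4.3 with $K=\infty$ validates the rule for $B\ll\sqrt T/\log^2T$. The two findings are compatible because their scalar experiments use a constant learning rate. Under step decay, a direction's final error is set in a phase where noise dominates it.

**Orthogonalization never pushes a direction uphill on average.** This is the main ingredient of the proofs in Appendices C and D. In the basis $q_i$, the mean update of each row is a descent direction for that row, however the rows are scaled. Other rows can slow it only by spanning part of its mean gradient. We bound this interference by a ridge leverage score. The same scores measure the progress of the interfering rows, so strong interference can last for only a limited number of steps.

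## 5 Without Weight Noise, a Sharp Direction Can Block a Flat One

By the last sentence of Theorem 4.1, SignSGD with step decay is nearly optimal in every coordinate of a diagonal NQM after $O(J^2)$ updates, provided $2^J\ge\max_i\theta_i$. Matrix Muon behaves differently.

Call a deterministic schedule $1\ge\eta_0\ge\dots\ge\eta_{S-1}>0$ a *lattice schedule* if, for each $t$, the rates $\eta_0,\dots,\eta_t$ are integer multiples of a common number that is at least $\eta_t/S$. This includes constant schedules, halving at arbitrary times, and a constant stretch followed by linear decay to zero. The peak rate can be any number in $(0,1]$.

**Theorem 5.1.** *Consider the matrix NQM with $d=2$, $n=4$, $\chi=1$, $h_1=c_1=1$ and $h_2=c_2=T^{-1/2}$. There are absolute constants $c,C>0$ such that, for $B\ge CT^{7/8}$ and every lattice schedule, the iteration $W_{t+1}=W_t-\eta_t\operatorname{Orth}(\widehat g_B(W_t))$ ends with*
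$$\mathbb E\|e_2\|^2\ge c,\qquad \mathbb EL\ge c\sqrt T\,L_\star.$$

Appendix E gives the proof. The sharp row oscillates along an almost fixed line. Every update of the flat row is nearly orthogonal to that line, so the flat row's error along it survives.

On this instance Corollary 4.2 gives loss $O(\log T)L_\star$ for $B\le c\sqrt T/\log^2T$ without weight noise, and for $B\le cT/\log^2T$ with it. We do not determine where between $T^{1/2}$ and $T^{7/8}$ the unperturbed method fails.

The instance also shows that Theorem 3.1 needs weight noise. Fix a large $J$, take $K=\infty$, and let $T\to\infty$. Then $\mathbb E\|e_2\|^2\le C4^{-J}+o(1)$ when $S=T$, whereas $\mathbb E\|e_2\|^2\ge c$ when $S=T^{1/9}$.

# Appendix

**Appendix roadmap.**

- Appendix A discusses earlier work.
- Appendix B proves Theorem 3.1.
- Appendix C bounds the mean of a noisy polar factor.
- Appendix D proves the results of Section 4.
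- Appendix E proves Theorem 5.1.

## A Related Work

**Scaling rules.** Malladi et al. (2022) derive square-root scaling for Adam from an SDE approximation, and Mlodozeniec et al. (2026) add square-root scaling of weight decay. Dang et al. (2026) derive candidate rules for Muon and introduce the CNR viewpoint used here. Their diffusion error bound depends on Lipschitz constants of the problem, which Theorem 3.1 avoids. Wang et al. (2026) find critical batch sizes below which square-root scaling preserves the risk of SignSGD in a scaling-law model. The comparison with Bayesian inference in the NQM follows Zhang et al. (2019).

**Muon on quadratics.** Ma et al. (2026) prove condition-number-free rates for momentum-free Muon with geometrically decaying steps. Their problems are deterministic, and the dynamics decouple into scalar sequences. Gonon et al. (2026) show that constant steps confine Muon to a lattice on isotropic quadratics, and that noise added after the sign can break this confinement. Theorem 5.1 uses their lattice observation.

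Paquette et al. (2026) compare stochastic Muon and SignSGD in high-dimensional limits. Xie (2026) studies orthogonalization under gradient noise near optima, and Chen et al. (2026) study how structured noise shapes Muon's preconditioning. We know of no earlier finite-sample comparison of matrix Muon with all algorithms that holds direction by direction, for arbitrary $h_i$ and $c_i$.

**Injected noise.** Adding noise before a sign operation is classical dithering, used for SignSGD by Chen et al. (2020). Random probes of the Hessian underlie the preconditioners of Dauphin et al. (2015) and Li (2018). Khan et al. (2018) perturb the weights in Adam for variational inference. Our contribution is the batch-size scaling of the perturbation and the guarantees that follow.

**Techniques.** Ge et al. (2019) show that step decay is near-optimal for SGD on least squares. The Poisson-equation method in Appendix B is standard (Benveniste et al., 1990). Ridge leverage scores are taken from randomized linear algebra (Alaoui and Mahoney, 2015).

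## B Proof of the Uniform Scaling Rule

Write $\|a\|_{L^q}=(\mathbb E\|a\|^q)^{1/q}$. We use a standard smoothness inequality (see Pinelis, 1994). If $q\ge2$ and $\mathbb E[\zeta\mid a]=0$, then
$$\|a+\zeta\|_{L^q}^2\le\|a\|_{L^q}^2+(q-1)\|\zeta\|_{L^q}^2. \tag{1}$$
Indeed, $t\mapsto\|a+t\zeta\|_{L^q}^2$ has derivative zero at $0$, and Hölder's inequality bounds its second derivative by $2(q-1)\|\zeta\|_{L^q}^2$. Throughout the appendices, conditioning on the past includes conditioning on the target.

*Proof of Theorem 3.1.* All constants have the dependence stated in the theorem. Put $\varepsilon=N^{-1/2}$ and $e_t=w_t-w^\star$. The matrix $R$ constructed below is bounded, so we may assume that $N$ is large.

**Normalization.** In phase $j$, let $\Gamma_j=\beta_j^2H^2+J\Sigma/T$. Given the past, $g_t\sim\mathcal N(He_t,N\Gamma_j)$. Define
$$y_t=(N\Gamma_j)^{-1/2}g_t,\qquad x_t=(N\Gamma_j)^{-1/2}\bar g_{t-1},\qquad Q_j=\Gamma_j^{-1/2}H,\qquad \psi_j(v)=\psi(\Gamma_j^{1/2}v).$$
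With $z_t$ standard Gaussian and $u_t$ the update direction, scale invariance gives
$$y_t=z_t+\varepsilon Q_je_t,\qquad x_{t+1}=\mu x_t+(1-\mu)y_t,\qquad u_t=\psi_j\big(\omega\mu x_t+(1-\omega\mu)y_t\big).$$
Neither $Q_j$ nor $\psi_j$ depends on $N$. Since $\Gamma_j\succeq\beta_j^2H^2$, we have $\|Q_j\|\le1/\beta_j$. Between phases, $x_t$ is multiplied by $\Gamma_{j+1}^{-1/2}\Gamma_j^{1/2}$, whose norm is at most $\max\{1,\beta_j/\beta_{j+1}\}$. The rest of the proof uses $H$ and $\Sigma$ only through these bounds. We now fix a phase and drop its index.

**Removing the momentum.** Call the chain with $y_t=z_t$ the free chain. For it, set
$$\Phi(x)=\sum_{k\ge0}\mathbb E[u_k\mid x_0=x].$$
The $k$th term is $\mathbb E\psi(\omega\mu^{k+1}x+\sigma_kz)$ for some $\sigma_k\ge1-\mu$. It vanishes at $x=0$ because $\psi$ is odd. It is $C\mu^{k+1}$-Lipschitz because it is a Gaussian smoothing of a bounded function. Hence $\Phi$ is $C$-Lipschitz and $\Phi(0)=0$.

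Define
$$\Xi(x,y)=\psi\big(\omega\mu x+(1-\omega\mu)y\big)+\Phi\big(\mu x+(1-\mu)y\big)-\Phi(x).$$
The Markov property gives $\mathbb E\,\Xi(x,z)=0$. Subtracting this mean shows that $\|\Xi(x,y)\|\le C(1+\|y\|)$. So $F(x)=\mathbb E\,\Xi(x,z)z^\top$ and $V(x)=\mathbb E\,\Xi\Xi^\top(x,z)$ are bounded. Uniformly in $x$,
$$\mathbb E\,\Xi(x,z+v)=F(x)v+O(\min\{\|v\|,\|v\|^2\}),\qquad \mathbb E\,\Xi\Xi^\top(x,z+v)=V(x)+O(\|v\|+\|v\|^2). \tag{2}$$
For $\|v\|\le1$ this follows by expanding the Gaussian density, and for $\|v\|>1$ it follows from the growth bound.

The corrected iterate $\widehat w_t=w_t-\alpha\varepsilon\Phi(x_t)$ satisfies
$$\widehat w_{t+1}=\widehat w_t-\alpha\gamma\varepsilon^2w_t-\alpha\varepsilon\,\Xi(x_t,y_t). \tag{3}$$

**Moment bounds.** Bounded updates give $\|w_t\|\le C/\varepsilon$, and hence $\|w_{t+1}-w_t\|\le C\varepsilon$. Thus $y_t$ and $x_t$ are bounded in $L^4$, and $\|\widehat w_t-w_t\|_{L^4}\le C\varepsilon$. By (1), the martingale increments in (3) sum to $O(1)$ in $L^4$. By (2), each conditional mean increment has $L^4$ norm at most $C\varepsilon^2(1+\|w_t\|_{L^4})$. Gronwall's inequality, applied phase by phase, gives $\|w_t\|_{L^4}\le C$.

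**Averaging.** Let $\bar F,\bar V$ be the means of $F,V$ under the stationary Gaussian law of the free chain. Choose a lag $l=O(\log N)$ with $\mu^l\le\varepsilon$, and let $t$ be at least $l$ steps into the phase.

Condition on the past at time $t-l$. The relative entropy of $(y_{t-l},\dots,y_{t-1})$ with respect to independent standard Gaussians is at most $C\varepsilon^2l(1+\|e_{t-l}\|)^2$. The free chain is within $C\mu^l(1+\|x_{t-l}\|)$ of stationarity in total variation after $l$ steps. By Pinsker's inequality, the conditional law of $x_t$ is within
$$C\varepsilon\sqrt l\,(1+\|e_{t-l}\|+\|x_{t-l}\|)$$
of the stationary law. Also $\|w_t-w_{t-l}\|\le C\varepsilon l$. Therefore, for any quadratic polynomial $f$ with bounded coefficients,
$$\mathbb E[F(x_t)f(w_t,w^\star)]=\bar F\,\mathbb Ef(w_t,w^\star)+O(\varepsilon l),\qquad \mathbb EV(x_t)=\bar V+O(\varepsilon l). \tag{4}$$

**Conclusion.** Consider the linear SDE, started at zero, that on $[j,j+1]$ reads
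$$\mathrm dw=-\alpha_j\big(\gamma_jw+\bar F_jQ_j(w-w^\star)\big)\mathrm d\tau+\alpha_j\bar V_j^{1/2}\,\mathrm d\mathcal W.$$
The second moments of $(w,w^\star)$ solve an affine ODE with bounded coefficients that do not depend on $N$.

By (2)–(4), the second moments of $(\widehat w_t,w^\star)$ follow the Euler scheme for this ODE with step $\varepsilon^2$. The error per step is $O(\varepsilon^3l)$, except in the first $l$ steps of each phase, where it is $O(\varepsilon^2)$. Passing between $w_t$ and $\widehat w_t$ costs $O(\varepsilon)$ per phase. Gronwall's inequality bounds the total error by $O(\varepsilon l)$. Take $R$ to be the second-moment matrix of $w-w^\star$ for the SDE at time $J$. ∎

## C The Mean of a Noisy Polar Factor

Let $G\in\mathbb R^{d\times n}$ have independent rows $g_k=\sigma_k(m_k+z_k)$. The scales $\sigma_k>0$ are arbitrary, and $z_k\sim\mathcal N(0,\Gamma_k)$ with $0\prec\Gamma_k\preceq I/n$. Let $M$ have rows $m_k$, and let $u_k$ be the rows of $\operatorname{Orth}(G)$.

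Fix $i$. By scale invariance we take $\sigma_i=1$. Put $\Theta=\sum_{k\ne i}g_kg_k^\top$, and let $P$ be the orthogonal projector onto $\ker\Theta$.

**Lemma C.1.** *Conditionally on the other rows,*
$$\mathbb E\langle m_i,u_i\rangle\ge\frac{\|Pm_i\|^2}{\sqrt{\|Pm_i\|^2+3}}.$$

*Proof.* Write $m=m_i$, $y=g_i$, $\Gamma=\Gamma_i$ and $\Omega=(\Theta+s^2I)^{-1}$. The integral formula for the inverse square root and the Sherman–Morrison formula give
$$u_i=\frac2\pi\int_0^\infty(\Theta+yy^\top+s^2I)^{-1}y\,\mathrm ds=\frac2\pi\int_0^\infty\frac{\Omega y}{1+y^\top\Omega y}\,\mathrm ds.$$
Expanding in an eigenbasis of $\Theta+yy^\top$ bounds the integral of the norm by $\pi\sqrt d/2$, so Fubini's theorem applies.

Use $1/(1+a)=\int_0^\infty e^{-\tau(1+a)}\mathrm d\tau$. Tilting the law of $y$ by $e^{-\tau y^\top\Omega y}$ changes its mean to $(I+2\tau\Gamma\Omega)^{-1}m$. Hence
$$\mathbb E\langle m,u_i\rangle=\frac2\pi\int_0^\infty\!\!\int_0^\infty e^{-\tau}\,m^\top\Omega(I+2\tau\Gamma\Omega)^{-1}m\;\mathbb Ee^{-\tau y^\top\Omega y}\,\mathrm d\tau\,\mathrm ds. \tag{5}$$

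Let $a=m^\top\Omega m$. Since $\|\Omega\|\le s^{-2}$ and $\operatorname{tr}\Gamma\le1$,
$$m^\top\Omega(I+2\tau\Gamma\Omega)^{-1}m=m^\top\Omega^{1/2}(I+2\tau\Omega^{1/2}\Gamma\Omega^{1/2})^{-1}\Omega^{1/2}m\ge ae^{-2\tau/s^2}.$$
Jensen's inequality gives $\mathbb Ee^{-\tau y^\top\Omega y}\ge e^{-\tau(a+1/s^2)}$. Since $a\ge\|Pm\|^2/s^2$, the inner integral in (5) is at least
$$\frac a{1+a+3/s^2}\ge\frac{\|Pm\|^2}{s^2+\|Pm\|^2+3}.$$
Integrating over $s$ proves the lemma. ∎

Define the ridge leverage score $\ell_i=m_i^\top(I+M^\top M)^{-1}m_i\in[0,1)$.

**Lemma C.2.** *Suppose that $d=1$, or that $n\ge2d$ and every $\Gamma_k\succeq\chi^{-2}I/n$. Then $\mathbb E\langle m_i,u_i\rangle\ge\epsilon_0\ell_i$, where $\epsilon_0\in(0,\frac12]$ depends only on $\chi$.*

*Proof.* By Lemma C.1, it suffices to show that $\|Pm_i\|^2\ge c\ell_i$ with probability at least $1/2$. This is clear if $d=1$ or $m_i=0$. Otherwise, let $M'$ and $Z$ have rows $m_k$ and $z_k$ for $k\ne i$. Put $Y=M'+Z$, and let $\Pi$ project onto $m_i^\perp$.

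Raising the row covariances to $I/n$ by adding independent noise can only increase $\mathbb E\|Z\|$. Thus $\mathbb E\|Z\|\le(\sqrt n+\sqrt d)/\sqrt n\le2$, and $\|Z\|\le8$ with probability at least $3/4$.

Set $\delta=21^{-3}\chi^{-2}$. We claim that
$$\Pr\big(\|Z\|\le8\text{ and }\|\Pi Y^\top a\|\le\delta\text{ for some unit }a\big)\le\tfrac14.$$
Any such $a$ lies in the set $\{a:\|a\|=1,\ \|\Pi M'^\top a\|\le9\}$. In the norm $\|a\|+\|\Pi M'^\top a\|$, this set contains a $\delta$-net of at most $(21/\delta)^{d-1}$ points. The nearest net point $a'$ satisfies $\|\Pi Y^\top a'\|\le9\delta$.

For a fixed unit $a'$, the vector $\Pi Y^\top a'$ is Gaussian on an $(n-1)$-dimensional space, with covariance at least $\chi^{-2}I/n$. Bounding its density shows that it has norm at most $9\delta$ with probability at most $(21\chi\delta)^{n-1}$. Since $n-1\ge2d-1$, the union bound is at most $(21^3\chi^2\delta)^{d-1}\cdot21\chi\delta\le1/4$. This proves the claim.

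So with probability at least $1/2$ we have both $\|Z\|\le8$ and $\|\Pi Y^\top a\|\ge\delta\|a\|$ for all $a$. Choose $a$ with $m_i-Y^\top a=Pm_i$. Applying $\Pi$ gives $\|a\|\le\|Pm_i\|/\delta$, and therefore $\|m_i-M'^\top a\|\le(1+8/\delta)\|Pm_i\|$. Finally,
$$\ell_i\le m_i^\top(I+M'^\top M')^{-1}m_i=\min_b\big(\|m_i-M'^\top b\|^2+\|b\|^2\big)\le C\|Pm_i\|^2.\qquad∎$$

**Lemma C.3.** *Let $n\ge2d$ and let every $\Gamma_k=I/n$. There is $\varphi_i\in[\frac14,2]$, depending only on $n$ and the ratios $\sigma_k/\sigma_i$, such that*
$$\big|\mathbb E\langle m_i,u_i\rangle-\varphi_i\|m_i\|^2\big|\le C\|m_i\|^2\min\{1,\sqrt n\|M\|_F\}.$$

*Proof.* Put $\Omega_\tau=\Omega(I+2\tau\Omega/n)^{-1}\preceq nI/(2\tau)$. The expectation in (5) equals $\det(I+2\tau\Omega/n)^{-1/2}e^{-\tau m^\top\Omega_\tau m}$. Hence
$$e^{-n\|m\|^2/2}\,m^\top\Psi m\le\mathbb E[\langle m,u_i\rangle\mid\Theta]\le m^\top\Psi m, \tag{6}$$
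where
$$\Psi=\frac2\pi\int_0^\infty\!\!\int_0^\infty e^{-\tau}\det(I+2\tau\Omega/n)^{-1/2}\,\Omega_\tau\,\mathrm d\tau\,\mathrm ds.$$

Let $m\to0$ along a unit vector $a$. Lemma C.1 gives $\Psi\succeq P/\sqrt3$. Differentiating the Gaussian density gives
$$a^\top\Psi a=n\,\mathbb E_0[\langle a,u_i\rangle\langle a,z_i\rangle]\le\big(n\,\mathbb E_0\langle a,u_i\rangle^2\big)^{1/2},$$
where $\mathbb E_0$ averages over $z_i$ with $m=0$.

Every vector in $\ker\Theta$ is a top eigenvector of every $\Omega_\tau$, and hence of $\Psi$. This kernel has dimension at least $n/2$, and $\|u_i\|\le1$. So some unit vector in it has $\mathbb E_0\langle a,u_i\rangle^2\le2/n$, which gives $\|\Psi\|\le\sqrt2$.

When the other rows have mean zero, the law of $\Theta$ is rotation invariant. Then $\mathbb E\Psi=\varphi_iI$ with $1/(2\sqrt3)\le\varphi_i\le\sqrt2$. Restoring their means changes their law by at most $\min\{1,\sqrt n\|M\|_F\}$ in total variation. Together with (6), this proves the lemma. ∎

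## D Direction-by-Direction Risk Bounds

### D.1 Setup

The optimizer is equivariant under rotations of $\mathbb R^d$, so we take the $q_i$ to be the standard basis. In phase $j$ the learning rate is $\eta=2^{-j}/\sqrt N$. Define
$$\nu_i=J/\theta_i^2,\qquad s_{ij}^2=N(\nu_i+4^{-j}K^{-2}),$$
$$x_{ij}=N\eta/s_{ij}=(4^j\nu_i+K^{-2})^{-1/2},\qquad r_{ij}=4^{-j}+\min\{1,\nu_i\}.$$
Since $x_{ij}\le\min\{\theta_i,K\}$, we have $x_{ij}\le D\le N$.

Let $v_i=A_ie_i$ and $X_i=e_i^\top A_ie_i$. Then $X_i/\chi\le\|v_i\|^2\le X_i$ and $\|e_i\|^2\le\chi X_i$.

Given the past, the gradient rows are independent Gaussians. Row $i$, divided by $h_is_{ij}$, has mean $m_i=v_i/s_{ij}$ and covariance
$$\frac{N(\nu_i\Sigma_i+4^{-j}K^{-2}A_i^2)}{ns_{ij}^2},$$
which lies between $\chi^{-2}I/n$ and $I/n$. Writing $\mathbb E_t$ for conditional expectation at step $t$, Lemma C.2 gives
$$\mathbb E_t\langle v_i,u_i\rangle\ge\epsilon_0s_{ij}\ell_{i,t}. \tag{7}$$

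Let $\Lambda_t=\sum_i\ell_{i,t}$. Expressing $\Lambda_t$ through the singular values of $M_t$ shows that
$$\Lambda_t\ge\|M_t\|_F^2/(1+\|M_t\|_F^2). \tag{8}$$
Call step $t$ *good* if $\Lambda_t\le1/2$. At a good step $\|M_t\|\le1$, so $\ell_{i,t}\ge\|m_i\|^2/2$. Then (7) gives
$$2\eta\,\mathbb E_t\langle v_i,u_i\rangle\ge\varrho X_{i,t},\qquad\text{where }\varrho=\frac{\epsilon_0x_{ij}}{\chi N}\le\frac12.$$
Let $\mathcal A_j$ be the event that each phase before $j$ had at least $N/2$ good steps.

### D.2 Proof of Theorem 4.1

**Step 1: good steps contract every direction.** Fix $i$ and $p\ge2$. Let $\vartheta\in[0,1]$ be determined by the past at step $t$. Apply (1) with $q=2p$ to the conditional mean and the fluctuation of $\vartheta^{1/2}A_i^{1/2}(e_i-\eta u_i)$. The fluctuation has norm at most $2\eta$, so
$$\|\vartheta X_{i,t+1}\|_{L^p}\le\|\vartheta(1-\varrho\mathbf 1_{t\text{ good}})X_{i,t}\|_{L^p}+8p\eta^2. \tag{9}$$

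Let $k_t$ count the good steps of phase $j$ before time $t$, and set
$$\vartheta_t=\mathbf 1_{\mathcal A_j}(1-\varrho)^{(N/2-k_t)_+}.$$
Then $\vartheta_{t+1}$ is determined at step $t$, and $\vartheta_{t+1}(1-\varrho\mathbf 1_{t\text{ good}})\le\vartheta_t$. At the end of the phase, $\vartheta_t\ge\mathbf 1_{\mathcal A_{j+1}}$. Iterating (9) with $\vartheta=\vartheta_{t+1}$ shows that $y_j=\|\mathbf 1_{\mathcal A_j}X_{i,jN}\|_{L^p}$ satisfies
$$y_{j+1}\le e^{-\epsilon_0x_{ij}/(2\chi)}y_j+8p\,4^{-j},\qquad y_0\le2p.$$

Put $x_*=(2\chi/\epsilon_0)\log8$ and $K_0=2x_*\ge16$. As long as $4^j\nu_i\le1/(2x_*^2)$, we have $x_{ij}\ge x_*$, so the contraction factor is at most $1/8$. By induction, $y_j\le64p\,4^{-j}$ up to and including the first index $j_0$ at which this condition fails. If such an index exists, then $4^{-j_0}\le\min\{1,2x_*^2\nu_i\}$.

Next, (9) with $\vartheta=\mathbf 1_{\mathcal A_j}$ shows that the norm grows by at most $11p\,4^{-j}$ after time $jN$. Combining these facts gives
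$$\|\mathbf 1_{\mathcal A_j}X_{i,t}\|_{L^p}\le Cp\,r_{ij}\qquad(0\le j\le J,\ jN\le t\le S). \tag{10}$$
The case $j=0$ gives $\|X_{i,t}\|_{L^p}\le Cp$ at all times.

**Step 2: most steps are good.** We claim that, summing over phase $j$,
$$\Big\|\mathbf 1_{\mathcal A_j}\sum_t\ell_{i,t}\Big\|_{L^p}\le Cp\min\{\theta_i^2,\theta_i,K\}. \tag{11}$$

Suppose first that $4^{-j}\le\nu_i$. Since $\ell_{i,t}\le X_{i,t}/s_{ij}^2$, (10) bounds the left side by $Cp\,r_{ij}/\nu_i\le Cp\min\{1,\theta_i^2\}$, as required.

Suppose instead that $4^{-j}>\nu_i$. Then $\theta_i>1$ and $r_{ij}\le2\cdot4^{-j}$. Sum the inequality $X_{i,t+1}\le X_{i,t}-2\eta\langle v_i,u_i\rangle+\eta^2$ over the phase and use (7):
$$2\epsilon_0\eta s_{ij}\sum_t\ell_{i,t}\le X_{i,jN}+4^{-j}+2\eta\sum_t\big(\mathbb E_t\langle v_i,u_i\rangle-\langle v_i,u_i\rangle\big).$$
The martingale differences are bounded by $2\sqrt{X_{i,t}}$. By (1) and (10), the right side restricted to $\mathcal A_j$ has $L^p$ norm at most $Cp\,4^{-j}$. Since $4^{-j}/(\eta s_{ij})=x_{ij}\le\min\{\theta_i,K\}$, this proves (11).

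Summing (11) over $i$ gives
$$\Big\|\mathbf 1_{\mathcal A_j}\sum_t\Lambda_t\Big\|_{L^p}\le CpD. \tag{12}$$
On $\mathcal A_j\setminus\mathcal A_{j+1}$ this sum exceeds $N/4$. Apply Markov's inequality with $p=4J$, and recall that $N\ge C_0JD$. For large $C_0$,
$$\Pr(\mathcal A_J^c)\le J(CJD/N)^{4J}\le16^{-J}D/N. \tag{13}$$

**Step 3: conclusion.** By (10), (13) and Cauchy–Schwarz,
$$\mathbb EX_{i,S}\le Cr_{iJ}+\|X_{i,S}\|_{L^2}\Pr(\mathcal A_J^c)^{1/2}\le Cr_{iJ}.$$
This is the claimed bound.

If $d=1$, Lemma C.2 needs only an upper bound on the covariance. For the optimizer without weight noise, (7) therefore remains valid when $s_{ij}$ is defined using $K=K_0$. The same proof then applies with $D\le1+K_0$, and enlarging $C_0$ gives the last assertion. ∎

### D.3 Proof of Corollary 4.2

Whatever point is queried, a minibatch gradient is equivalent to observing each row of $W^\star$ with independent Gaussian noise of covariance
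$$\frac{c_i}{nBh_i^2}A_i^{-1}\Sigma_iA_i^{-1}\succeq\frac{c_i}{\chi nBh_i^2}I.$$
After $T/B$ queries, the posterior precision of row $i$ is at most $n(1+\chi\theta_i^2)I$. So every algorithm has $\mathbb E\|e_i\|^2\ge1/(1+\chi\theta_i^2)$. When $\chi=1$, the posterior mean attains equality.

If $2^J\ge\theta_i$, the bound of Theorem 4.1 is at most $CJ/(1+\theta_i^2)$. Weighting by $h_i$ and summing gives the comparison of losses. Finally, $D\le1+K_0d_{\rm eff}$ when $K=K_0$, and $D\le1+\sum_i\theta_i$ when $K=\infty$. These give the two ranges of $B$. ∎

### D.4 Proof of Theorem 4.3

Fix $i$ and drop it from the notation. Put $\delta=\sqrt{nD/N}$, $a_t=\mathbb EX_t$ and $\zeta_t=\min\{1,\sqrt n\|M_t\|_F\}$.

The ratios of the row scales $h_ks_{kj}$ do not depend on $N$. Hence neither does the coefficient $\varphi_j$ that Lemma C.3 supplies in phase $j$. The rows of the polar factor are unit vectors almost surely, so
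$$a_{t+1}=\Big(1-\frac{2\varphi_jx_j}N\Big)a_t+\frac{4^{-j}}N+\frac{x_j}N\,O\big(\mathbb E[X_t\zeta_t]\big). \tag{14}$$

By (8), $\zeta_t^2\le2n\Lambda_t$. Split each expectation over $\mathcal A_j$ and its complement. Cauchy–Schwarz with (10), (12) and (13) gives, within phase $j$,
$$a_t\le Cr_j,\qquad\frac1N\sum_t\mathbb E[X_t\zeta_t]\le C\delta r_j.$$

Let $R(0)=1$, and let $R'=-2\varphi_jx_jR+4^{-j}$ on $[j,j+1]$. This function does not depend on $B$. The first two terms of (14) form its Euler step. They differ from the exact flow started at $a_t$ by $O((x_j^2+x_j)r_j/N^2)$, which is $O(x_j\delta r_j/N)$. Since $2\varphi_j\ge1/2$,
$$|a_S-R(J)|\le C\delta\sum_{j<J}x_jr_j\exp\Big(-\frac12\sum_{j<k<J}x_k\Big). \tag{15}$$
It remains to bound this sum by $CR(J)$.

Let $b$ be the first index $j\ge0$ with $4^j\nu\ge1/4$. The assumption $2^J\ge\theta_i$ gives $b\le J-1$, and minimality gives $\min\{1,\nu\}\le4^{-b}$.

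For $j\ge b$ we have $x_j\le2^{1+b-j}$, so $\sum_{j\ge b}x_j\le4$. These terms of the sum total $O(4^{-b})$. The source term in phase $b$ alone gives $R(J)\ge e^{-16}4^{-b}$.

For $j<b$ we have $r_j\le2\cdot4^{-j}$. Since $x_j\le2x_{j+1}$, we also have $x_je^{-x_{j+1}/4}\le C$. For $0\le k\le b-4$,
$$x_k\ge\min\{2^{b-k},K\}/\sqrt2\ge16/\sqrt2,$$
so $e^{-x_k/4}\le1/8$. Term $j$ of the sum is therefore at most $C4^{-j}8^{j-b}$. These terms also total $O(4^{-b})$.

Thus (15) is at most $C\delta R(J)$. Taking $R_i=R(J)$ and using $N=S/J$ proves the theorem. ∎

## E Proof of the Large-Batch Lower Bound

*Proof of Theorem 5.1.* The gradient rows are
$$g_1=e_1+z_1/\sqrt B,\qquad g_2=h_2e_2+\sqrt{h_2/B}\,z_2,$$
with $z_1,z_2\sim\mathcal N(0,I/4)$. The hypothesis gives $S\le T^{1/8}/C$ and $h_2B\ge1$.

Let $t_*$ be the number of steps with $\eta_t\ge1/(4S)$. The rates of these steps are integer multiples of some $\Delta\in[1/(4S^2),1]$. If $t_*=0$, take $\Delta=1$. The remaining steps move $e_2$ by at most $1/4$ in total.

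Write $\hat e_1=e_1/\|e_1\|$. The following conditions hold together with probability at least an absolute constant:
$$\operatorname{dist}(\|e_{1,0}\|,\Delta\mathbb Z)\ge\Delta/4,\qquad\|e_{2,0}\|\le2,\qquad|\langle e_{2,0},\hat e_{1,0}\rangle|\ge1,\qquad\sum_t(\|z_{1,t}\|+\|z_{2,t}\|)\le4S.$$
Indeed, the first condition holds on a subset of $[1,2]$ of length at least $1/4$, where the density of $\|e_{1,0}\|$ is bounded below. The next two have a fixed positive probability given $e_{1,0}$. The last is independent of them and has probability at least $1/2$ by Markov's inequality. We work on this event.

**The flat row has a small gradient.** Write the polar decomposition as $G=YU$, with $Y\succeq0$ and with orthonormal rows $u_1,u_2$ of $U$. Since $\langle g_2,u_2\rangle=Y_{22}\ge0$, we have $\langle e_2,u_2\rangle\ge-\|z_2\|$. Each step therefore increases $\|e_2\|^2$ by at most $2\|z_2\|+1$, so $\|e_{2,t}\|^2\le13S$ throughout.

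Consequently, $\delta_t=\|g_{2,t}\|+\|z_{1,t}\|/\sqrt B$ satisfies
$$\sum_t\delta_t\le8S^{3/2}/\sqrt T. \tag{16}$$

**The sharp row stays away from zero.** We have $g_1=Y_{11}u_1+Y_{12}u_2$ with $Y_{11}\ge0$ and $|Y_{12}|\le\|g_2\|$. Hence, for some vector $\xi_t$ with $\|\xi_t\|\le\delta_t$,
$$e_{1,t}=Y_{11}u_1+\xi_t,\qquad e_{1,t+1}=(Y_{11}-\eta_t)u_1+\xi_t. \tag{17}$$
So $\|e_{1,t+1}\|$ is within $2\delta_t$ of $\big|\|e_{1,t}\|-\eta_t\big|$. For $t<t_*$, the distance from $\|e_1\|$ to $\Delta\mathbb Z$ thus falls by at most $2\delta_t$. For large $C$, (16) gives
$$\|e_{1,t}\|\ge\Delta/8\ge1/(32S^2)\qquad(t\le t_*).$$

**The flat row keeps its error.** By (17), for $t<t_*$ both $\hat e_{1,t}$ and $\hat e_{1,t+1}$ lie within $64S^2\delta_t$ of $\pm u_1$. The update does not change $\langle e_2,u_1\rangle$, because $u_2\perp u_1$. So $|\langle e_2,\hat e_1\rangle|$ changes in step $t$ by at most $128S^2\sqrt{13S}\,\delta_t$.

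By (16), the total change up to time $t_*$ is $O(S^4/\sqrt T)$, which is at most $1/4$ for large $C$. Including the remaining steps, $\|e_{2,S}\|\ge1/2$.

It follows that $\mathbb E\|e_2\|^2\ge c$ and $\mathbb EL\ge c/\sqrt T$. By Appendix D.3, $L_\star=\frac12\sum_ih_i/(1+\theta_i^2)\le1/T$, which completes the proof. ∎
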